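\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite,tikz}
\let\labelindent\relax
\usepackage{enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{algorithm}{Algorithm}
\newtheorem{remark}{Remark}
\newcommand{\term}[1]{{\bf\emph{#1}}}
\newcommand{\row}[2]{\langle #1,#2\rangle}

\title{\LARGE \bf Inapproximability of Planar Power Domination \linebreak with Application to Secure Power Network Design}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the placement of secure measurement devices in power networks with zero-injection buses. If the placement must work for all line parameters, it is the power dominating set problem. We prove that on planar graphs this problem is NP-hard to approximate within $2^{\log^{1-\varepsilon} n}$ for every $\varepsilon>0$, and is W[2]-hard in the number of devices. Both results hold when all buses but one have degree at most five. This answers in the negative the long-standing question of whether planar power domination has an approximation scheme, unless $\mathrm{P}=\mathrm{NP}$. If the susceptances are given, the task is the perfect protection problem of D\'an and Sandberg with zero injections added. We show that it is as hard as set cover on planar networks, and that it can be solved on every network in time single-exponential in the branchwidth. Hence, on a minor-closed class of networks, either the branchwidth is bounded and both problems are polynomial, or both are NP-hard to approximate within any constant.
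\end{abstract}

\section{Introduction}
The operator of a power grid acts on a state estimate, and the estimate is only as trustworthy as the measurements behind it. Coordinated false data can change the estimate without raising an alarm \cite{LRN}. Since securing every meter is expensive, D\'an and Sandberg \cite{DS10} asked for the fewest buses whose protection rules out all such attacks. Sou and Lu \cite{SL} showed that, with full measurement, this perfect protection problem is a variant of domination. They call it relaxed connected domination, and it is also known as weakly connected domination \cite{Dunbar}. They solved it in linear time, given a decomposition, on networks that are planar and have bounded branchwidth. They left open the removal of the planarity and full measurement assumptions.

That model has no zero-injection buses, that is, junctions with neither load nor generation. The power balance at such a bus is known without being measured, so it cannot be falsified, and it carries protection beyond the neighbors of a device. Such buses are included in the later formulation \cite{Sou18}, and they are central to the placement of phasor measurement units (PMUs) \cite{Baldwin}. The standard graph model of PMU placement is the power dominating set (PDS) problem \cite{Haynes}.

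Without zero injections, planarity alone is a strong advantage. Planar domination has a polynomial time approximation scheme (PTAS) \cite{Baker}. A planar graph dominated by $k$ nodes has branchwidth $O(\sqrt{k})$ \cite{FT}, so the algorithm of \cite{SL} is fixed parameter tractable in the number of devices. We ask whether these advantages survive the presence of zero-injection buses.

For PDS the following was known. The problem is NP-hard on planar graphs \cite{GNR} and takes linear time at bounded treewidth \cite{GNR,Kneis}. On general graphs it is W[P]-complete \cite{BG}, and \cite{GHN} classifies many of its variants. Aazami and Stilp \cite{AS} excluded approximation within $2^{\log^{1-\varepsilon}n}$ on general graphs, unless NP has quasi-polynomial time algorithms, and gave an $O(\sqrt n)$-approximation on planar graphs. Aazami \cite{Aazami} obtained a planar PTAS when the number of propagation rounds is small, and described the existence of a planar PTAS for PDS itself as a major open question. To our knowledge, no approximation ratio above one had been excluded on planar graphs, and the parameterized complexity was also unknown there.

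Our main result (Theorem~\ref{thm:main}) is that the factor $2^{\log^{1-\varepsilon}n}$ is NP-hard already on planar graphs. The same construction gives W[2]-hardness (Theorem~\ref{thm:W2}). The difficulty is that propagation is monotone, and monotone planar circuits cannot cross two signals \cite{McColl}. We use no crossover gadget. A single PMU drives a front of observed buses through the network, and the other PMUs decide where the front may advance. The depth of the front serves as a memory that can be carried past unobserved inputs.

We then return to perfect protection with given susceptances. We show that it is as hard as set cover on planar networks (Theorem~\ref{thm:numeric}). We also remove the planarity and full measurement assumptions from the algorithm of \cite{SL} (Theorem~\ref{thm:dp}). Thus bounded branchwidth is exactly what makes a minor-closed class of networks tractable (Corollary~\ref{cor:dich}).

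Several tools are borrowed. Forts are a standard obstruction to propagation (e.g., \cite{SH}). Pendant nodes are used to disable propagation in \cite{BG}, and gadget replication is used in \cite{AS}. Our ordered memory resembles a monotone branching program \cite{MZ}. The polynomial behavior of lattice harmonic functions along diagonals appears in \cite{BLMS}. Our algorithm applies the method of representative families \cite{FLPS,BCKN}.

{\bf Outline:} Section~\ref{sec:app} defines the two placement problems, and Section~\ref{sec:form} collects preliminary facts. Section~\ref{sec:pds} proves the hardness of planar power domination. Section~\ref{sec:num} proves the hardness of planar perfect protection. Section~\ref{sec:dp} gives the algorithm and the dichotomy.

\section{Application motivations} \label{sec:app}
A network is a connected simple graph $G=(V,E)$ with $n$ nodes (buses), together with a set $Z\subseteq V$ of \term{zero-injection buses}. We write $[k]=\{1,\dots,k\}$, and $N[D]$ denotes the set $D$ together with its neighbors.

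\subsection{Given susceptances}
In the DC model each line has a rational susceptance $b_{vw}>0$. A vector $\theta$ of phase angles gives flows and injections
\[
f_{vw}(\theta)=b_{vw}(\theta_v-\theta_w),\qquad P_v(\theta)=\sum_{w:\{v,w\}\in E}f_{vw}(\theta).
\]
An undetectable attack adds to the measurements the flows and injections of a fictitious $\theta$ \cite{LRN}. If the buses in $D\subseteq V$ are protected, then $\theta$ must obey two rules:
\begin{enumerate}[label=(A\arabic*)]
\item $f_{vw}(\theta)=0$ for every line $\{v,w\}$ with $v\in D$;
\item $P_z(\theta)=0$ for every $z\in Z$.
\end{enumerate}
We call $D$ a \term{perfect protection set} if only constant vectors obey both rules. The \term{perfect protection problem} asks for a smallest such set. For $Z=\emptyset$ this is the problem of \cite{SL}.

\subsection{Unspecified line parameters}
A secure PMU reports the phasor at its bus and the currents on the incident lines. With PMUs at $D$, buses become \term{observed} as follows:
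\begin{enumerate}[label=(O\arabic*)]
\item every bus of $N[D]$ is observed;
\item if an observed bus of $Z$ has exactly one unobserved neighbor, it \term{forces} that neighbor to become observed.
\end{enumerate}
The set $D$ \term{power dominates} $(G,Z)$ if all buses become observed. Let $\gamma(G,Z)$ be the minimum size of such a set. The \term{PDS problem} is the case $Z=V$, and we write $\gamma(G)=\gamma(G,V)$.

\section{Problem formulations and known complexity} \label{sec:form}
A \term{fort} of $(G,Z)$ is a nonempty set $F\subseteq V$ such that no node of $Z\setminus F$ has exactly one neighbor in $F$. The next proposition is essentially known \cite{SH,AIM}. It says that power domination is protection by secure PMUs that is valid for all line and shunt parameters, of either sign.

\begin{proposition} \label{prop:fort}
The following are equivalent.
\begin{enumerate}[label=(\alph*)]
\item $D$ power dominates $(G,Z)$.
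\item For every real symmetric matrix $Y$ whose nonzero off-diagonal entries correspond exactly to $E$, the only $\theta$ that vanishes on $N[D]$ and has $(Y\theta)_z=0$ for all $z\in Z$ is $\theta=0$.
\item $N[D]$ meets every fort.
\end{enumerate}
\end{proposition}
\begin{proof}
A vector $\theta$ as in (b) vanishes at every observed bus, by induction on the forces. So (a) implies (b).

Suppose a fort $F$ misses $N[D]$, and let $\theta$ be its indicator vector. For each $z\in Z\setminus F$ with $k\ge2$ neighbors in $F$, give the $k$ connecting lines the entries $1,\dots,1,1-k$. No line is assigned twice. Give all other lines the entry $1$, and choose the diagonal so that $(Y\theta)_v=0$ for $v\in F$. Then (b) fails, so (b) implies (c).

Finally, the buses left unobserved, if there are any, form a fort that misses $N[D]$. So (c) implies (a).
\end{proof}

The following observation (cf.\ \cite{BG}) lets us choose $Z$ freely.

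\begin{proposition} \label{prop:leaf}
Let $G^+$ be $G$ with a new leaf attached to every node outside $Z$. Then $\gamma(G^+)=\gamma(G,Z)$. A solution for $G^+$ can be converted in linear time into one for $(G,Z)$ that is no larger.
\end{proposition}
\begin{proof}
The nodes of $Z$ have the same neighbors in both graphs. Hence a solution for $(G,Z)$ observes all of $V$ in $G^+$, after which the leaves are forced.

Conversely, take a solution for $G^+$ and replace each new leaf in it by its neighbor. This gives a solution $D\subseteq V$ for $G^+$. Suppose a fort $F$ of $(G,Z)$ misses $N[D]$, that is, $D\cap N[F]=\emptyset$. Add to $F$ the new leaves at the nodes of $N[F]\setminus Z$. A node outside $Z\cup F$ with a neighbor in $F$ now has at least two neighbors in the enlarged set. So the enlarged set is a fort of $G^+$ with all nodes allowed to force. It contains no node of $D$ and no neighbor of one, which is a contradiction.
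\end{proof}

We reduce from two problems. In \term{set cover} we are given sets $T_1,\dots,T_m$ with union $[K]$, and we seek the fewest of them that cover $[K]$.

A \term{depth-three formula} $\Phi$ is an AND of $K$ clauses. Each clause is an OR of $W$ terms, and each term is an AND of $q\ge1$ variables out of $m$. Repetitions are allowed, so using the same $W$ and $q$ throughout loses no generality. Let $j(\kappa,s,a)\in[m]$ be the $a$th variable of term $s$ of clause $\kappa$. An assignment is identified with its set $J\subseteq[m]$ of true variables, and we seek a smallest satisfying $J$.

In both problems $\tau$ denotes the optimum, so $1\le\tau\le m$. We use the following published results.
\begin{enumerate}[label=(H\arabic*)]
\item For every $\varepsilon>0$, the optimum for depth-three formulas is NP-hard to approximate within $2^{\log^{1-\varepsilon}|\Phi|}$, where $|\Phi|$ is the formula size \cite{DinurSafra} (see also \cite{CMV}).
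\item For some $c>0$, set cover is NP-hard to approximate within $c$ times the logarithm of the instance size \cite{RazSafra}.
\item Deciding $\tau\le k$ in set cover is W[2]-hard. Under the Exponential Time Hypothesis (ETH) it cannot be done in time $f(k)(K+m)^{o(k)}$ \cite{Book}. Unless $\mathrm{FPT}=\mathrm{W}[1]$, no fixed parameter algorithm approximates it within any computable function of $k$ \cite{KLM}.
\end{enumerate}

\section{Complexity of planar power domination} \label{sec:pds}

\subsection{Ring networks}
A \term{ring network} is specified by
\begin{itemize}
\item numbers $R$ of sectors, $L$ of rows and $m$ of inputs;
\item \term{tap sets} $S_0,S_1,\dots,S_m\subseteq[L]$;
\item for each $t\in[R]$, a nondecreasing map $\pi_t:[L]\to\{0,\dots,L\}$ with $\pi_t(1)=0$.
\end{itemize}
Sectors are ordered cyclically, so $t-1$ means $R$ when $t=1$. An index $i\ge2$ is a \term{gate} of sector $t$ if $\pi_t(i)>\pi_t(i-1)$.

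Put $w_i=2(L-i)+1$. For each row $i\in[L]$, sector $t$ has
\begin{itemize}
\item \term{crossings} $c^t_{i,j}$ for $0\le j\le m+1$;
\item \term{feeders} $u^t_{i,j}$ for $0\le j\le m$;
\item \term{pins} $p^t_{i,j,a}$ for $0\le j\le m$ and $a\in[w_i+1]$;
\item \term{links} $x^t_{i,j,a}$ for $0\le j\le m$ and $a\in[w_i]$.
\end{itemize}
The superscript is dropped when the sector is clear. There are two more nodes, the \term{hub} $g$ and a node $g'$. The edges are as follows (see Fig.~\ref{fig:strip}).
\begin{enumerate}[label=(E\arabic*)]
\item For each $i$ and $0\le j\le m$, the sequence
\[
c_{i,j},\,p_{i,j,1},\,x_{i,j,1},\,\dots,\,x_{i,j,w_i},\,p_{i,j,w_i+1},\,c_{i,j+1}
\]
is a path in which pins and links alternate. These $m+1$ paths together form the \term{row path} of row $i$.
\item For $i\ge2$, the pin $p_{i,j,a}$ is adjacent to $x_{i-1,j,a}$ and $x_{i-1,j,a+1}$. Note that $w_i+2=w_{i-1}$.
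\item The feeder $u_{i,j}$ is adjacent to $c_{i,j}$ and, for $i\ge2$, to $c_{i-1,j}$ and $x_{i-1,j,1}$.
\item The hub is adjacent to $g'$ and, in every sector, to $u_{1,0}$ and all pins of row 1.
\item For each gate $i$ of sector $t$, the node $c^t_{i-1,0}$ is adjacent to $c^{t-1}_{\pi_t(i),m+1}$.
\end{enumerate}
The set $Z$ consists of all pins, the crossings $c_{i,j}$ with $j\le m$, the links $x_{i,j,a}$ with $a\ge2$, and the feeders $u_{i,j}$ with $i\in S_j$.

\begin{figure}[t]
\centering
\begin{tikzpicture}[x=7mm,y=7mm,font=\scriptsize,
 sig/.style={circle,draw,fill=white,inner sep=2pt},
 pn/.style={circle,fill,inner sep=1.5pt},
 fd/.style={rectangle,draw,fill=white,inner sep=2.5pt}]
\draw (0,0)--(8,0) (0,-2)--(8,-2) (0,1)--(0,-2) (0,-1)--(2,0);
\draw (2,0)--(3,-2)--(4,0)--(5,-2)--(6,0);
\foreach \a in {1,3,5,7} \node[pn] at (\a,0) {};
\foreach \a in {3,5} \node[pn] at (\a,-2) {};
\node[sig,label=left:{$c_{i,j}$}] at (0,0) {};
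\node[sig,label=above:{$x_{i,j,1}$}] at (2,0) {};
\node[sig,label=above:{$x_{i,j,2}$}] at (4,0) {};
\node[sig,label=above:{$x_{i,j,3}$}] at (6,0) {};
\node[sig,label=above:{$c_{i,j+1}$}] at (8,0) {};
\node[sig,label=left:{$c_{i+1,j}$}] at (0,-2) {};
\node[sig] at (4,-2) {};
\node[sig] at (8,-2) {};
\node[fd,label=left:{$u_{i,j}$}] at (0,1) {};
\node[fd,label=left:{$u_{i+1,j}$}] at (0,-1) {};
\end{tikzpicture}
\caption{Two consecutive rows between columns $j$ and $j+1$, for $w_i=3$. Solid nodes are pins and squares are feeders.}
\label{fig:strip}
\end{figure}

The graph is connected and has $O(RmL^2)$ nodes. To see that it is planar, draw each sector in a rectangle with horizontal row paths, as in Fig.~\ref{fig:strip}. Place the rectangles in cyclic order around a cylinder, with $g$ and $g'$ on its top lid. The edges (E5) join the right side of sector $t-1$ to the left side of sector $t$. They do not cross, because $\pi_t$ is nondecreasing.

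Every node except $g$ has degree at most four. Hence $G^+$ is planar, and all its nodes but one have degree at most five.

\subsection{Propagation and blocking}
Informally, a row can be observed once the row above it has been observed and one of its taps is active. Column $j\ge1$ is activated by a PMU at its top. Column 0 is activated by the hub, but it waits at each gate for the preceding sector. The next two propositions make this precise.

Fix $J\subseteq[m]$, and let $O$ be the set finally observed from
\[
D_J=\{g\}\cup\{u^t_{1,j}\mid t\in[R],\ j\in J\}.
\]
Row $i$ of sector $t$ is \term{lit} if the row paths of rows $1,\dots,i$ of that sector lie in $O$. Row 0 is lit by convention.

\begin{proposition} \label{prop:lit}
Suppose row $i-1$ of sector $t$ is lit. Then row $i$ of sector $t$ is lit in each of the following cases:
\begin{enumerate}[label=(L\arabic*)]
\item $i\in S_j$ for some $j\in J$;
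\item $i\in S_0$, and row $\pi_t(i)$ of sector $t-1$ is lit.
\end{enumerate}
If row $L$ is lit in every sector, then $D_J$ power dominates $(G,Z)$.
\end{proposition}
\begin{proof}
First, the pins of row $i$ are in $O$. For $i=1$ they are neighbors of $g$. For $i\ge2$, the neighbors of $x_{i-1,j,a}$ with $a\ge2$ are two pins of row $i-1$, the pin $p_{i,j,a-1}$, and the pin $p_{i,j,a}$ if $a<w_{i-1}$. So for $a=w_{i-1},\dots,2$ in turn, this link forces $p_{i,j,a-1}$.

Next, let $j$ be as in (L1), or let $j=0$ in case (L2). Then $u_{1,j}\in O$. We claim that $u_{h,j}\in O$ for $h=2,\dots,i$ in turn. The neighbors of $c_{h-1,j}\in Z$ other than $u_{h,j}$ are $u_{h-1,j}$, pins of row $h-1$, and possibly $c^{t-1}_{\pi_t(h),m+1}$ if $j=0$. The last node is in $O$ by (L2), since $\pi_t(h)\le\pi_t(i)$. So $c_{h-1,j}$ forces $u_{h,j}$.

Since $i\in S_j$, the feeder $u_{i,j}$ is in $Z$, and it forces $c_{i,j}$. Every pin of row $i$ has all its neighbors outside the row path in $O$. The pins therefore pass the observation along the row path in both directions, and row $i$ is lit.

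If all rows are lit, only feeders can remain unobserved. Then $c_{i,j}$ forces $u_{i,j}$ for $i=L,L-1,\dots,1$ in turn.
\end{proof}

Now let $D$ be any set that power dominates $(G,Z)$. Let $J_t$ be the set of $j\in[m]$ such that $D$ meets $N[\{u^t_{i,j}\mid i\in[L]\}]$. These $Rm$ neighborhoods are pairwise disjoint and contain neither $g$ nor $g'$. Since $\{g'\}$ is a fort, $D$ contains $g$ or $g'$. Hence
\begin{equation} \label{eq:count}
\sum_{t\in[R]}|J_t|\le|D|-1.
\end{equation}
Let $X^t_i$ be the set of crossings and links in row $i$ of sector $t$.

\begin{proposition} \label{prop:block}
Let $\ell\in[L]$ and $\beta_1,\dots,\beta_R\in[\ell]$. Suppose that for every $t$:
\begin{enumerate}[label=(B\arabic*)]
\item $\beta_t\notin S_j$ for all $j\in J_t$;
\item if $\beta_t\in S_0$, then $\pi_t(\beta_t)\ge\beta_{t-1}$;
\item $\pi_t(\ell)\le\ell$;
\item every gate $i$ of sector $t$ with $\pi_t(i)\le\ell$ has $i\le\ell+1$.
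\end{enumerate}
Then $N[D]$ meets the set
\[
F_0=\bigcup_{t}\ \bigcup_{i=\beta_t}^{\ell}X^t_i\ \cup\ \{u^t_{i,0}\mid i\le\ell,\ \pi_t(i)\ge\beta_{t-1}\}.
\]
\end{proposition}
\begin{proof}
Let $F_1=\{u^t_{i,j}\mid j\ge1,\ \beta_t\in S_j,\ i\le\beta_t\}$. By (B1), $N[D]$ misses $F_1$. By Proposition~\ref{prop:fort}, it suffices to show that $F=F_0\cup F_1$ is a fort. Note that $F$ contains neither $g$ nor any pin. Let $z\in Z\setminus F$ lie in sector $t$.

\emph{Pins and links.} A pin has zero or two neighbors in each $X^t_i$, and no other neighbor except possibly $g$. A link in $Z$ is adjacent only to pins.

\emph{Feeders.} Let $z=u_{i,j}$, so that $i\in S_j$. It has one neighbor in $X^t_i$ and, if $i\ge2$, two in $X^t_{i-1}$. So it has exactly one neighbor in $F$ only if $i=\beta_t$. But then $z\in F_1$ if $j\ge1$, and $z\in F_0$ by (B2) if $j=0$. This contradicts $z\notin F$.

\emph{Crossings $z=c_{i,j}$ with $1\le j\le m$.} Here $i<\beta_t$ or $i>\ell$. The only neighbors that can lie in $F$ are $u_{i,j}$ and $u_{i+1,j}$. If $i<\beta_t$, then both or neither lie in $F$. If $i>\ell$, neither does.

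\emph{Crossings $z=c_{i,0}$.} The neighbors that can lie in $F$ are $u_{i,0}$, $u_{i+1,0}$ and, if $i+1$ is a gate, $y=c^{t-1}_{\pi_t(i+1),m+1}$. If $i>\ell$, neither feeder is in $F$, and $y\notin F$ by (B4). Otherwise $i<\beta_t$, so $i+1\le\ell$, and there are three cases.
\begin{itemize}
\item If $\pi_t(i+1)<\beta_{t-1}$, none of these nodes is in $F$.
\item If $\pi_t(i)\ge\beta_{t-1}$, both feeders are in $F$.
\item If $\pi_t(i)<\beta_{t-1}\le\pi_t(i+1)$, then $i+1$ is a gate, and $\pi_t(i+1)\le\ell$ by (B3). So $u_{i+1,0}$ and $y$ are both in $F$.
\end{itemize}
In no case does $z$ have exactly one neighbor in $F$.
\end{proof}

\subsection{Reduction from set cover}
One sector is enough to encode set cover.

\begin{theorem} \label{thm:W2}
From a set cover instance with optimum $\tau$ one can construct in polynomial time a planar graph $G^+$ with $\gamma(G^+)=\tau+1$, in which all nodes but one have degree at most five. Consequently, planar PDS is W[2]-hard in the solution size $k$. It has no $f(k)n^{o(k)}$ time algorithm under ETH, and no fixed parameter approximation within any computable function of $k$ unless $\mathrm{FPT}=\mathrm{W}[1]$.
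\end{theorem}
\begin{proof}
Take $R=1$, $\pi_1\equiv0$, $M=3m+4$ and $L=1+KM$. Label the rows $2,\dots,L$ by elements of $[K]$, using each element $M$ times. Put $S_0=\{1\}$. For $j\in[m]$, let $S_j$ be the set of rows whose label lies in $T_j$.

If $J$ indexes a cover, then (L2) lights row 1 and (L1) lights the other rows in order. Thus $\gamma(G,Z)\le\tau+1\le m+1$.

Conversely, let $D$ be a minimum solution and let $\kappa\in[K]$. There are no gates, so each node is within distance one of at most three of the sets $X^1_i$. Since $3|D|<M$, some row $\ell$ with label $\kappa$ has $N[D]\cap X^1_\ell=\emptyset$. With $\beta_1=\ell$, conditions (B2)--(B4) hold and $F_0=X^1_\ell$. By Proposition~\ref{prop:block}, (B1) must fail, so $\kappa\in T_j$ for some $j\in J_1$.

Hence $J_1$ indexes a cover, and (\ref{eq:count}) gives $|D|\ge\tau+1$. Proposition~\ref{prop:leaf} and (H3) complete the proof.
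\end{proof}

\begin{remark}
The one node of large degree is needed in Theorem~\ref{thm:W2}. If the maximum degree is $\Delta$ and $\gamma(G)\le k$, then $G$ has a zero forcing set of size at most $k(\Delta+1)$, which bounds its treewidth \cite{Barioli}. So PDS is fixed parameter tractable at bounded degree \cite{GNR}. \hfill$\square$
\end{remark}

\subsection{Reduction from depth-three formulas}
To test an OR of terms, we give each term its own zone of rows. The depth of the front then records which term is being tried. The front travels around the ring, and each sector holds its own copy of the assignment. Whenever the current term fails, the front falls back by one zone. If it completes the circuit, it releases all rows of the clause. It can fall back at most $W-1$ times, so nearly all sectors must satisfy the clause.

\begin{theorem} \label{thm:main}
For every $\varepsilon>0$, PDS is NP-hard to approximate within $2^{\log^{1-\varepsilon}n}$ on planar graphs, even when all nodes but one have degree at most five.

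More precisely, from a depth-three formula with optimum $\tau$ one can construct in polynomial time such a graph $G^+$ and an integer $R$ with two properties:
\begin{enumerate}[label=(\roman*)]
\item $\gamma(G^+)\le R\tau+1$;
\item every power dominating set $D$ of $G^+$ yields, in polynomial time, a satisfying assignment of size at most $2|D|/R$.
\end{enumerate}
\end{theorem}
\begin{proof}
By Proposition~\ref{prop:leaf}, it suffices to prove (i) and (ii) for a ring network $(G,Z)$.

\emph{Construction.} Put $R=2KW$ and $M=3Rm+4$. Row 1 is followed by $KM$ consecutive \term{blocks} of rows, $M$ for each clause. A block consists of the rows $\row{s}{a}$, for $s\in[W]$ and $0\le a\le q$, in lexicographic order, followed by one last row. The last row has the two names $\row{W+1}{0}$ and $\row{W+1}{q}$. The rows with first entry $s$ form \term{zone} $s$, whose last row is $\row{s}{q}$.

Put $S_0=[L]$. In a block of clause $\kappa$, the row $\row{s}{a}$ with $s\in[W]$ and $a\in[q]$ belongs to $S_{j(\kappa,s,a)}$. The sets $S_1,\dots,S_m$ have no other members.

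Put $\pi_t(1)=0$. Within a block, let $o$ denote the row just before the block. For $t\ge2$ define
\begin{align*}
\pi_t(\row{s}{0})&=\row{s}{q}, && s\in[W+1],\\
\pi_t(\row{s}{a})&=\row{s+1}{q}, && s\in[W],\ a\in[q].
\end{align*}
For a row $i$ of the block, define
\[
\pi_1(i)=\begin{cases} o & \text{if } i\le\row{W}{0},\\ \row{1}{q} & \text{if } i>\row{W}{0}.\end{cases}
\]
All these maps are nondecreasing on $[L]$, and the network has polynomial size.

\emph{Proof of (i).} Let $J$ be a satisfying assignment of size $\tau$, so that $|D_J|=R\tau+1$. By (L2), row 1 is lit in every sector. Consider a block whose preceding row $o$ is lit in every sector. Let $s$ be a term of its clause that $J$ satisfies.

In any sector where $\row{s}{0}$ is lit, (L1) lights the rows down to $\row{s}{q}$. In sector 1, (L2) lights the rows down to $\row{W}{0}$, so $\row{s}{q}$ is lit there. If $t\ge2$ and $\row{s}{q}$ is lit in sector $t-1$, then (L2) lights sector $t$ down to $\row{s}{0}$, and hence $\row{s}{q}$ is lit in sector $t$ too.

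It follows that $\row{1}{q}$ is lit in sector $R$. Now (L2) lights the whole block in sector 1, and then in sectors $2,\dots,R$ in turn. By induction over the blocks, all rows are lit. Proposition~\ref{prop:lit} gives (i).

\emph{Proof of (ii).} Let $D$ power dominate $(G,Z)$. If $|D|>Rm+1$, return the assignment $[m]$. Otherwise we claim that \emph{each clause is violated by fewer than $W$ of the assignments $J_1,\dots,J_R$.}

Suppose clause $\kappa$ is violated by at least $W$ of them. Regard $g$, $g'$ and row 1 as an extra initial block, and assign every other node to the block of its row. Every edge, including those of (E5), joins nodes of the same block or of consecutive blocks. So $N[D]$ meets at most $3|D|<M$ blocks. Fix a block of clause $\kappa$ that $N[D]$ misses, and let $\ell$ be its last row.

We define rows $\beta_t$ of this block by following the front. Put $\sigma_1=W$. For $t=1,\dots,R$:
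\begin{itemize}
\item if $\sigma_t=0$, or $J_t$ satisfies term $\sigma_t$, put $\beta_t=\row{\sigma_t+1}{0}$ and $\sigma_{t+1}=\sigma_t$;
\item otherwise choose $a\in[q]$ with $j(\kappa,\sigma_t,a)\notin J_t$, and put $\beta_t=\row{\sigma_t}{a}$ and $\sigma_{t+1}=\sigma_t-1$.
\end{itemize}
In both cases $\beta_t$ lies in zone $\sigma_{t+1}+1$, and (B1) holds. Each sector that violates the clause lowers $\sigma$ unless it is already zero. Hence $\sigma_{R+1}=0$.

We check (B2). For $t\ge2$, both cases give $\pi_t(\beta_t)=\row{\sigma_t+1}{q}$. This is the last row of the zone containing $\beta_{t-1}$. For $t=1$ we have $\beta_1>\row{W}{0}$, so $\pi_1(\beta_1)=\row{1}{q}$. This is the last row of the zone containing $\beta_R$, because $\sigma_{R+1}=0$.

Condition (B3) is immediate from the definition of $\pi_t$. For (B4), note that $\pi_t(i)\ge i$ for all $i>\ell$ when $t\ge2$. When $t=1$ and $\ell<L$, we have $\pi_1(\ell+1)=\ell$, so every gate $i>\ell+1$ has $\pi_1(i)>\ell$.

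By Proposition~\ref{prop:block}, $N[D]$ meets $F_0$. But $F_0$ lies inside the chosen block. This is clear for the sets $X^t_i$, and it holds for the feeders because $\pi_t(o)\le o<\beta_{t-1}$. This contradiction proves the claim.

By the claim, fewer than $KW=R/2$ of the assignments $J_t$ violate the formula. By (\ref{eq:count}), one of the remaining assignments has size at most $2|D|/R$. This proves (ii).

\emph{Approximation ratio.} An $\alpha$-approximate solution for $G^+$ yields an assignment of size at most $2\alpha(R\tau+1)/R\le4\alpha\tau$. Since $n\le|\Phi|^{O(1)}$, for $0<\varepsilon<1$ and all large $\Phi$ we have
\[
4\cdot2^{\log^{1-\varepsilon}n}\le2^{\log^{1-\varepsilon/2}|\Phi|}.
\]
The theorem follows from (H1).
\end{proof}

\section{Complexity of planar perfect protection} \label{sec:num}
With given susceptances, perfect protection is a rank condition. The rank of the constraints (A1)--(A2) is a monotone submodular function of $D$. The greedy algorithm is therefore within a factor $1+\ln n$ of optimal on every network \cite{Wolsey}. We show that planarity improves this by at most a constant factor.

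A different construction is needed here. A lattice of zero-injection buses makes the whole attack vector readable from every sufficiently long stretch of its boundary, so that no signals have to cross.

\begin{theorem} \label{thm:numeric}
From a set cover instance with optimum $\tau$ one can construct in polynomial time a planar network, with positive rational susceptances, whose minimum perfect protection set has size $\tau+1$. Every perfect protection set $D$ yields a cover of size at most $|D|-1$. Consequently, planar perfect protection is W[2]-hard, and it is NP-hard to approximate within $c\log n$ for some $c>0$.
\end{theorem}
\begin{proof}
Put $M=4m+5$, $d=KM$ and $A=d+m(d+1)^2$. Label the indices in $[d]$ by elements of $[K]$, using each element $M$ times.

\emph{The lattice.} Take nodes $v_{i,a}$ for $0\le i\le d$ and $a\in[A+i]$, and call $i$ the level. For $i<d$, join $v_{i,a}$ to $v_{i+1,a}$ and $v_{i+1,a+1}$. Join a hub $g$ to all of level 0 and to a leaf $g'$. All these lines have susceptance 1. Levels $0,\dots,d-1$ are in $Z$. Level $d$, $g$ and $g'$ are not.

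Let $\mathcal X$ be the space of vectors $\theta$ on these nodes that vanish on $N[\{g\}]$ and have zero injection on levels $0,\dots,d-1$. The equation at $v_{i,a}$ expresses $\theta(v_{i+1,a})+\theta(v_{i+1,a+1})$ through levels at most $i$. So the values $\xi_r=\theta(v_{r,1})$, for $r\in[d]$, are free coordinates on $\mathcal X$.

Let $\theta\in\mathcal X$ be nonzero, and let $r$ be the least index with $\xi_r\ne0$. We claim that
\begin{equation} \label{eq:poly}
\theta(v_{i,a})=(-1)^aQ_i(a)\qquad\text{for } i<a\le A,
\end{equation}
where $Q_i=0$ for $i<r$, and $Q_i$ is a polynomial of degree exactly $i-r$ for $i\ge r$.

Indeed, the levels before $r$ vanish, and level $r$ alternates between $\xi_r$ and $-\xi_r$. Let $r\le i<d$ and put $h(a)=(-1)^a\theta(v_{i+1,a})$. For $i<a\le A$ the node $v_{i,a}$ has degree four, and its equation reads
\[
h(a)-h(a+1)=4Q_i(a)+Q_{i-1}(a-1)-Q_{i-1}(a).
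\]
The right side has degree exactly $i-r$. Summing over $a$ proves (\ref{eq:poly}) for $i+1$.

In particular, $Q_d$ is nonzero and has degree less than $d$. Split the nodes $v_{d,a}$ with $d<a\le A$ into $m(d+1)$ \term{windows} of $d+1$ consecutive nodes. On a window $y_0,\dots,y_d$, no nonzero $\theta\in\mathcal X$ vanishes identically. Hence every linear form $\varphi$ on $\mathcal X$ can be written as
\begin{equation} \label{eq:form}
\varphi(\theta)=\sum_{i=0}^d\lambda_i\theta(y_i).
\end{equation}
Also $\sum_i\binom di\theta(y_i)=0$ on $\mathcal X$, since the $d$th difference of $Q_d$ is zero. By adding a large multiple of this relation we may take all $\lambda_i>0$. For $\varphi=\xi_r$ or $\varphi=0$, rational coefficients of this kind are found in polynomial time by Gaussian elimination.

\emph{Decoders.} A \term{decoder} for $\varphi$ is a path $z_0,\dots,z_d$ of new zero-injection buses attached to a window. Put $\Lambda_i=\lambda_0+\dots+\lambda_i$. The line $\{z_i,y_i\}$ has susceptance $\lambda_i/(i+1)$, and the line $\{z_i,z_{i+1}\}$ has susceptance $\Lambda_i$. A line of susceptance 1 joins $z_d$ to an output bus $s$.

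Expanding $\sum_i(i+1)P_{z_i}(\theta)=0$ gives
\begin{multline*}
\sum_{i=0}^d\lambda_i\big(\theta(z_i)-\theta(y_i)\big)+\sum_{i=0}^{d-1}\Lambda_i\big(\theta(z_{i+1})-\theta(z_i)\big)\\
+(d+1)\big(\theta(z_d)-\theta(s)\big)=0.
\end{multline*}
The terms in $\theta(z_i)$ cancel for $i<d$. By (\ref{eq:form}),
\begin{equation} \label{eq:dec}
\varphi(\theta)=\Lambda_d\,\theta(z_d)+(d+1)\big(\theta(z_d)-\theta(s)\big).
\end{equation}

For each $j\in[m]$, add a zero-injection bus $s_j$. It is the common output bus of one decoder for the zero form, and of one decoder for each $\xi_r$ whose label lies in $T_j$. All decoders use distinct windows, and those of $s_j$ use consecutive windows. The network is then planar. Every bus other than $g,s_1,\dots,s_m$ has degree at most four.

\emph{From covers to protection.} Let $J$ index a cover, and protect $g$ and the buses $s_j$ with $j\in J$. Let $\theta$ obey (A1)--(A2), and subtract a constant so that $\theta_g=0$. Its restriction to $g$, $g'$ and the lattice lies in $\mathcal X$.

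For $j\in J$, each decoder of $s_j$ has $\theta(z_d)=\theta(s_j)$. Equation (\ref{eq:dec}) for the zero form gives $\theta(s_j)=0$. The other decoders then give $\xi_r=0$ for all $r$ with label in $T_j$. So $\theta$ vanishes on the lattice. All remaining buses have zero injection, so $\theta$ vanishes there too, by the maximum principle.

\emph{From protection to covers.} Let $D$ be a perfect protection set. If $|D|>m+1$, take all $m$ sets. Otherwise let $J=\{j\mid s_j\in D\}$. The set $D$ contains $g$ or $g'$, since otherwise the indicator vector of $g'$ is an attack. So $|J|\le|D|-1$.

Suppose $J$ leaves $\kappa$ uncovered. Consider the $M$-dimensional subspace of $\mathcal X$ in which only the coordinates with label $\kappa$ may be nonzero. Each of its vectors extends, uniquely and linearly, to the decoders and the buses $s_j$ with zero injection there. This is a Dirichlet problem with positive susceptances.

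Let $j\in J$. All forms decoded at $s_j$ vanish on the subspace. By (\ref{eq:dec}), each of these decoders has $\theta(z_d)=\rho\,\theta(s_j)$, where $\rho=(d+1)/(\Lambda_d+d+1)<1$. Then $P_{s_j}(\theta)=0$ gives $\theta(s_j)=0$, so all flows at $s_j$ vanish. The flows at $g$ vanish as well.

The other buses of $D$ impose at most $4(m+1)<M$ linear conditions. Hence some nonzero $\theta$ with $\theta_g=0$ obeys (A1)--(A2), which is a contradiction. So $J$ indexes a cover, and (H2) and (H3) complete the proof.
\end{proof}

\section{Dynamic programming for perfect protection} \label{sec:dp}
In this section $G$ need not be planar, and measurement need not be full. Each bus has a nonnegative rational protection cost. It meters a prescribed subset of its incident flows, and possibly its injection. Rule (A1) now requires the quantities metered at the buses of $D$ to vanish. Fix a reference bus $v_0$. Then $D$ is a perfect protection set exactly when $\theta=0$ is the only vector that obeys the rules and has $\theta_{v_0}=0$.

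\subsection{Notations}
As in \cite{SL}, we use a rooted branch decomposition \cite{RSX}. This is a binary tree whose leaves are the lines of $G$, with an extra edge above the root. For a tree edge $e$, let $G_e$ be the subgraph formed by the lines below $e$, and let $\overline G_e$ be the subgraph formed by the other lines. Their common buses form the middle set $\omega(e)$. The width is $w=\max_e|\omega(e)|$, and the branchwidth $\mathrm{BW}$ is the least possible width.

Let $C\subseteq V(G_e)$. A bus is \term{balanced} if it is in $Z$, or if it is in $C$ and meters its injection. A \term{local attack} for $C$ is a rational vector $\theta$ on $V(G_e)$ such that
\begin{itemize}
\item $\theta_{v_0}=0$ if $v_0\in V(G_e)$;
\item every flow of $G_e$ that is metered at a bus of $C$ is zero;
\item the injection is zero at every balanced bus of $V(G_e)\setminus\omega(e)$.
\end{itemize}
Its \term{trace} lists the angles on $\omega(e)$ and the injections, computed within $G_e$, at the balanced buses of $\omega(e)$. The traces form a subspace $U(C)\subseteq\mathbb Q^s$. Here $s\le2w$, and the coordinates depend only on $C\cap\omega(e)$. We call $C$ \term{sound} if only the zero local attack has zero trace.

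Let $\mu(C)$ be the exterior product of a basis of $U(C)$, with $\mu(C)=1$ if $U(C)=\{0\}$. It lies in the exterior algebra of $\mathbb Q^s$, which has dimension $2^s$. For $\overline C\subseteq V(\overline G_e)$, define soundness, $\overline U(\overline C)$ and $\overline\mu(\overline C)$ in the same way, but with the signs of the injections in the trace reversed.

\begin{proposition} \label{prop:glue}
Let $C=D\cap V(G_e)$ and $\overline C=D\cap V(\overline G_e)$. Then $D$ is a perfect protection set if and only if $C$ and $\overline C$ are sound and $\mu(C)\wedge\overline\mu(\overline C)\ne0$.
\end{proposition}
\begin{proof}
The attacks with $\theta_{v_0}=0$ correspond exactly to the pairs of local attacks with equal traces. The zero pair is the only such pair if and only if both sides are sound and $U(C)\cap\overline U(\overline C)=\{0\}$. The last condition says that bases of the two spaces are jointly independent, which means that their exterior product is nonzero.
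\end{proof}

\subsection{Dynamic programming procedure}
\begin{algorithm} \label{alg:dp}
Compute a family $\mathcal R_e$ of subsets of $V(G_e)$ for each tree edge $e$, from the leaves to the root.
\begin{enumerate}
\item If $G_e$ is a single line, the candidates are the four subsets of its ends. If $e$ has children $e_1,e_2$, the candidates are the unions $C_1\cup C_2$, where $C_1\in\mathcal R_{e_1}$ and $C_2\in\mathcal R_{e_2}$ agree on $V(G_{e_1})\cap V(G_{e_2})$.
\item Discard the candidates that are not sound. Group the rest by their intersection with $\omega(e)$.
\item Scan each group in order of nondecreasing cost. Keep $C$ in $\mathcal R_e$ if $\mu(C)$ is not in the span of the vectors already kept from that group.
\end{enumerate}
Return the member of the family at the root edge, or report infeasibility if that family is empty.
\end{algorithm}

\subsection{Fixed parameter tractability}
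\begin{theorem} \label{thm:dp}
For arbitrary topology, meters, costs, susceptances and zero-injection buses, a minimum cost perfect protection set can be found, or shown not to exist, with $2^{O(\mathrm{BW})}|E|$ arithmetic operations on numbers of polynomial length.
\end{theorem}
\begin{proof}
A decomposition of width $w=O(\mathrm{BW})$ can be found within this bound \cite{Korhonen,RSX}. We prove the following by induction on $e$. In every perfect protection set $D$, the part $D\cap V(G_e)$ can be replaced by a member of $\mathcal R_e$, without changing $D\cap\omega(e)$, increasing the cost, or losing perfect protection.

If $e$ has children, make the replacement first for $e_1$ and then for $e_2$. The second step preserves the first, because $V(G_{e_1})\cap V(G_{e_2})\subseteq\omega(e_2)$. Neither step changes $D\cap\omega(e)$. So in all cases we may assume that $C=D\cap V(G_e)$ is a candidate.

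By Proposition~\ref{prop:glue}, $C$ is sound and $\mu(C)\wedge\overline\mu(\overline C)\ne0$. By step 3, $\mu(C)$ is a linear combination of vectors $\mu(C')$, where each $C'$ is kept from the same group and costs no more than $C$. By linearity, one of them has $\mu(C')\wedge\overline\mu(\overline C)\ne0$. Proposition~\ref{prop:glue} shows that $C'$ can replace $C$, which completes the induction.

At the root edge $\omega(e)=\emptyset$, so soundness is perfect protection and at most one set is kept. Hence Algorithm~\ref{alg:dp} is correct.

Each family has at most $2^w4^w$ members. A member is stored by its cost, its intersection with $\omega(e)$, a reduced echelon basis of its trace space, and pointers to its two parts.

Since $C_1$ and $C_2$ are sound, the local attacks for $C_1\cup C_2$ correspond bijectively to certain pairs of traces. These are the pairs with equal angles at shared buses and zero total injection at the balanced buses that leave the middle set. So soundness and the new trace space are computed by Gaussian elimination in dimension $O(w)$. Step 3 is elimination in dimension at most $4^w$. Each tree edge therefore takes $2^{O(w)}$ operations.

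Finally, every trace space is a projection of the solution space of a linear system formed from the input. Its reduced echelon basis thus has entries of polynomial length, and so has $\mu(C)$. In step 3 the numbers are ratios of minors of order at most $4^w$ in such entries. Each can be stored as $2^{O(w)}$ numbers of polynomial length, which does not change the bound.
\end{proof}

\begin{corollary} \label{cor:dich}
Let $\mathcal G$ be a minor-closed class of graphs. If $\mathcal G$ has bounded branchwidth, then perfect protection and power domination, with arbitrary $Z$, are solvable in polynomial time on $\mathcal G$. Otherwise both are W[2]-hard on $\mathcal G$, and they are NP-hard to approximate within $c\log n$ and $2^{\log^{1-\varepsilon}n}$, respectively.
\end{corollary}
\begin{proof}
Bounded branchwidth is equivalent to bounded treewidth \cite{RSX}. So the first statement follows from Theorem~\ref{thm:dp}, and from \cite{GNR} together with Proposition~\ref{prop:leaf}. A minor-closed class of unbounded treewidth contains every planar graph \cite{RSV}. So the second statement follows from Theorems~\ref{thm:W2}--\ref{thm:numeric}.
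\end{proof}

\section{Conclusion}
The algorithm of Sou and Lu assumes both planarity and small branchwidth. Once zero-injection buses are modeled, small branchwidth alone still gives exact algorithms. Planarity alone gives neither a constant factor approximation nor fixed parameter tractability in the number of devices, under the standard complexity assumptions.

Three questions remain. For planar PDS there is a gap between Theorem~\ref{thm:main} and the $O(\sqrt n)$-approximation of \cite{AS}, and any polynomial-factor hardness for depth-three formulas would carry over through our reduction. Our networks have a bus of large degree, so the approximability of planar PDS at bounded degree is not settled here. Finally, Theorem~\ref{thm:numeric} uses specially chosen susceptances and makes no claim about generic ones.

\begin{thebibliography}{99}
\bibitem{LRN} Y.~Liu, P.~Ning, and M.~K. Reiter, ``False data injection attacks against state estimation in electric power grids,'' in \emph{Proc. ACM CCS}, 2009.
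\bibitem{DS10} G.~D\'an and H.~Sandberg, ``Stealth attacks and protection schemes for state estimators in power systems,'' in \emph{Proc. IEEE SmartGridComm}, 2010.
\bibitem{SL} K.~C. Sou and J.~Lu, ``Relaxed connected dominating set problem with application to secure power network design,'' arXiv:1603.04996, 2016.
\bibitem{Dunbar} J.~E. Dunbar, J.~W. Grossman, J.~H. Hattingh, S.~T. Hedetniemi, and A.~A. McRae, ``On weakly connected domination in graphs,'' \emph{Discrete Math.}, vol.~167/168, 1997.
\bibitem{Sou18} K.~C. Sou, ``Protection placement for state estimation measurement data integrity,'' arXiv:1811.05156, 2018.
\bibitem{Baldwin} T.~L. Baldwin, L.~Mili, M.~B. Boisen, and R.~Adapa, ``Power system observability with minimal phasor measurement placement,'' \emph{IEEE Trans. Power Syst.}, vol.~8, 1993.
\bibitem{Haynes} T.~W. Haynes, S.~M. Hedetniemi, S.~T. Hedetniemi, and M.~A. Henning, ``Domination in graphs applied to electric power networks,'' \emph{SIAM J. Discrete Math.}, vol.~15, 2002.
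\bibitem{Baker} B.~S. Baker, ``Approximation algorithms for NP-complete problems on planar graphs,'' \emph{J. ACM}, vol.~41, 1994.
\bibitem{FT} F.~V. Fomin and D.~M. Thilikos, ``Dominating sets in planar graphs: Branch-width and exponential speed-up,'' \emph{SIAM J. Comput.}, vol.~36, 2006.
\bibitem{GNR} J.~Guo, R.~Niedermeier, and D.~Raible, ``Improved algorithms and complexity results for power domination in graphs,'' \emph{Algorithmica}, vol.~52, 2008.
\bibitem{Kneis} J.~Kneis, D.~M\"olle, S.~Richter, and P.~Rossmanith, ``Parameterized power domination complexity,'' \emph{Inform. Process. Lett.}, vol.~98, 2006.
\bibitem{BG} T.~Bl\"asius and M.~G\"ottlicher, ``An efficient algorithm for power dominating set,'' in \emph{Proc. ESA}, 2023.
\bibitem{GHN} M.~G\"ottlicher, L.~Hofmann, and C.~Niederbudde, ``From FPT to W[P]: Classifying zero forcing, power domination and their variants,'' arXiv:2609.29966, 2026.
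\bibitem{AS} A.~Aazami and M.~D. Stilp, ``Approximation algorithms and hardness for domination with propagation,'' arXiv:0710.2139, 2007.
\bibitem{Aazami} A.~Aazami, ``Domination in graphs with bounded propagation: Algorithms, formulations and hardness results,'' arXiv:0802.2130, 2008.
\bibitem{McColl} W.~F. McColl, ``Planar crossovers,'' \emph{IEEE Trans. Comput.}, vol.~30, 1981.
\bibitem{SH} L.~A. Smith and I.~V. Hicks, ``Optimal sensor placement in power grids: Power domination, set covering, and the neighborhoods of zero forcing forts,'' arXiv:2006.03460, 2020.
\bibitem{MZ} R.~Meka and D.~Zuckerman, ``Pseudorandom generators for polynomial threshold functions,'' \emph{SIAM J. Comput.}, vol.~42, 2013.
\bibitem{BLMS} L.~Buhovsky, A.~Logunov, E.~Malinnikova, and M.~Sodin, ``A discrete harmonic function bounded on a large portion of $\mathbb Z^2$ is constant,'' \emph{Duke Math. J.}, vol.~171, 2022.
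\bibitem{FLPS} F.~V. Fomin, D.~Lokshtanov, F.~Panolan, and S.~Saurabh, ``Efficient computation of representative families with applications in parameterized and exact algorithms,'' \emph{J. ACM}, vol.~63, 2016.
\bibitem{BCKN} H.~L. Bodlaender, M.~Cygan, S.~Kratsch, and J.~Nederlof, ``Deterministic single exponential time algorithms for connectivity problems parameterized by treewidth,'' \emph{Inform. and Comput.}, vol.~243, 2015.
\bibitem{AIM} AIM Minimum Rank -- Special Graphs Work Group, ``Zero forcing sets and the minimum rank of graphs,'' \emph{Linear Algebra Appl.}, vol.~428, 2008.
\bibitem{DinurSafra} I.~Dinur and S.~Safra, ``On the hardness of approximating label-cover,'' \emph{Inform. Process. Lett.}, vol.~89, 2004.
\bibitem{CMV} E.~Chlamt\'a\v{c}, Y.~Makarychev, and A.~Vakilian, ``Approximating red-blue set cover and minimum monotone satisfying assignment,'' arXiv:2302.00213, 2023.
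\bibitem{RazSafra} R.~Raz and S.~Safra, ``A sub-constant error-probability low-degree test, and a sub-constant error-probability PCP characterization of NP,'' in \emph{Proc. STOC}, 1997.
\bibitem{Book} M.~Cygan \emph{et al.}, \emph{Parameterized Algorithms}. Springer, 2015.
\bibitem{KLM} Karthik C.~S., B.~Laekhanukit, and P.~Manurangsi, ``On the parameterized complexity of approximating dominating set,'' \emph{J. ACM}, vol.~66, 2019.
\bibitem{Barioli} F.~Barioli \emph{et al.}, ``Parameters related to tree-width, zero forcing, and maximum nullity of a graph,'' \emph{J. Graph Theory}, vol.~72, 2013.
\bibitem{Wolsey} L.~A. Wolsey, ``An analysis of the greedy algorithm for the submodular set covering problem,'' \emph{Combinatorica}, vol.~2, 1982.
\bibitem{RSX} N.~Robertson and P.~D. Seymour, ``Graph minors. X. Obstructions to tree-decomposition,'' \emph{J. Combin. Theory Ser. B}, vol.~52, 1991.
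\bibitem{Korhonen} T.~Korhonen, ``A single-exponential time 2-approximation algorithm for treewidth,'' in \emph{Proc. FOCS}, 2021.
\bibitem{RSV} N.~Robertson and P.~D. Seymour, ``Graph minors. V. Excluding a planar graph,'' \emph{J. Combin. Theory Ser. B}, vol.~41, 1986.
\end{thebibliography}

\end{document}
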